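# The Cost of Asynchrony in Concurrent Self-Adjusting Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a concurrent SplayNet, several pairs of nodes splay toward each other at once, and conflicts are settled by priority. The cost of this process has been studied for synchronous rounds. We ask what it becomes when splay steps are atomic, older requests have priority, and an adversary chooses which node moves next.

We show that every batch of requests still terminates, but its worst-case work is $\Theta(n)+2^{\Theta(m)}$ for $m$ requests on $n\ge 2m$ nodes. The lower bound holds even if a node yields to older requests among any fixed number of its nearest ancestors, and the cost remains exponential after amortization. The cause is the first rotation of the zig-zig step. Changing that step whenever the grandparent has a pending request reduces the work of a batch to $O(n+m^3)$ in the same model.

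## 1 Introduction

### 1.1 Motivation

A SplayNet [2] is a binary search tree network that serves a request by splaying its two endpoints until they are adjacent. Peres [1] proposed a concurrent version in which nodes lock a small neighborhood for each step and order competing steps by a priority routine. That work argues for correctness in an asynchronous model, but counts cost in a simplified synchronous one.

The simplification looks harmless. If older requests have priority, nothing pushes the oldest request down, and each request can be disturbed only by the few that precede it. One might expect uneven speeds to affect when the rotations happen much more than how many there are.

### 1.2 Objectives

Our objective is to answer the following question. *How many steps can $m$ concurrent splays perform if older requests have priority and nodes run at arbitrary speeds?*

### 1.3 Contribution

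We treat steps as atomic and let an adversary order them. The only restriction is the *seniority rule*: no step may demote an endpoint of an older pending request. In this model we prove three results.

1. **Work of a batch (Theorem 1).** For $m$ requests on $n\ge2m$ nodes, the worst-case number of steps is between $\Omega(n+2^{m/256})$ and $O(n+m3^m)$. It remains exponential if a node also yields to older requests among its $r$ nearest ancestors, for any fixed $r$.
2. **Amortized work (Theorem 2).** With at most $m$ requests pending at a time, the amortized work per request is $O(3^m\log n)$, and it can be $2^{\Omega(m)}$.
3. **A local repair (Theorem 3).** Suppose that a zig-zig whose grandparent has a pending request is replaced by two rotations of the moving node. Then the two upper bounds become $O(n+m^3)$ and $O(m^2\log n)$.

The lower bound rests on an imbalance. A path of $2^d$ splaying nodes can be folded into a balanced tree by only $d$ older splays, and the folded nodes must then all climb out again. That yields enough splays to fold a younger group of the same size twice, so the work doubles from each group to the next.

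In this schedule, young nodes run exponentially faster than old ones. It therefore does not contradict bounds stated for synchronous rounds.

### 1.4 Organization

Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes the expensive schedule. Section 5 contains the proofs, and Section 6 lists the questions left open.

## 2 Related Work

Sleator and Tarjan [3] introduced splay trees and proved their $O(\log n)$ amortized cost. Schmid et al. [2] extended splaying to requests between pairs of nodes, served one at a time.

In [1], requests overlap. Competing steps are ordered first by the sequence number of their splay, then by the number of steps already taken, and then by position and identifier. Our seniority rule models the first criterion when these sequence numbers are distinct. The closest later work is DiSplayNet [4], which gives priority to older requests. Its bounds on work and makespan are polynomial in $m$ and are stated for synchronous rounds. We know of no earlier superpolynomial lower bound for concurrent splaying under a rule that guarantees termination.

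Other concurrent adaptive structures change the restructuring rule. CBTree [5] and CBNet [6] use counters to decide when to rotate. Aksenov, van Bevern and Shilkin [7] splay between two depth thresholds and prove static optimality for sequential executions. Agrawal, Gilbert and Lim [8] process operations in batches. For unbalanced non-blocking search trees, Ellen et al. [9] show that contention adds only a linear term to the amortized cost.

We borrow several ideas. Our blocks are binomial trees in binary form, and the view of splaying along a path as a pairing pass is due to Fredman et al. [10]. Paying for zig-zags with bends is a known device, used for example by Chmel et al. [11]. The repaired step uses the move-to-root rotations of Allen and Munro [12], and its analysis uses the heap-order view of ancestors familiar from treaps [13].

## 3 Model and Background

**Definition 1. Network model:** The network is a binary search tree on $n$ nodes. We write $T(u)$ for the set of nodes in the subtree of $u$, including $u$, and $\alpha(a,b)$ for the lowest common ancestor of $a$ and $b$. Logarithms are in base 2.

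**Definition 2. Request:** A request is a pair of distinct nodes, its *endpoints*, each of which is the *partner* of the other. It is *pending* from its arrival until its endpoints are first adjacent, and then it is *complete*. A node belongs to at most one pending request. It is *active* if it belongs to one and *idle* otherwise.

Requests are totally ordered by age, with a fixed order among simultaneous arrivals. A *batch* is a set of requests with disjoint endpoints that arrive together, with no other requests present or arriving.

**Definition 3. Step:** Let $x$ be active with partner $y$. If $y\in T(x)$, then $x$ *waits*. Otherwise, let $v$ be the parent of $x$ and $w$ its grandparent, if there is one. The step of the *mover* $x$ is one of the following.

- **Zig**, if $v=\alpha(x,y)$ or $w=y$: rotate $x$ over $v$.
- **Zig-zig**, if it is not a zig and $x$ and $v$ are children on the same side: rotate $v$ over $w$, then $x$ over $v$.
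- **Zig-zag**, in the remaining case: rotate $x$ over $v$, then $x$ over $w$.

A zig *demotes* $v$. The other two are *double steps*, and they demote $v$ and $w$.

Three facts follow directly.

- **(F1)** A step changes $T(u)$ only when $u$ is the mover or is demoted. The mover acquires the former subtree of the highest demoted node.
- **(F2)** A mover never demotes its partner.
- **(F3)** After a zig, either the mover's request is complete or its partner has entered its subtree.

**Definition 4. Seniority rule:** A step is *admissible* if it demotes no endpoint of an older pending request. For $r\ge3$, it is *$r$-admissible* if no such endpoint is among the $r$ nearest proper ancestors of the mover.

Every $r$-admissible step is admissible. The case $r=3$ corresponds to the ancestors locked for a double step in [1]. We prove upper bounds for admissible steps and lower bounds for $r$-admissible steps.

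**Definition 5. Schedule:** A schedule is a sequence of arrivals and atomic steps. It is admissible, or $r$-admissible, if all its steps are. Its *work* is its number of steps.

All our results concern this step-level model. Message delays appear only as the adversary's freedom to choose the next mover.

The seniority rule also protects waiting nodes. Without that protection the work is unbounded. Take the path $1,\dots,6$ rooted at $3$, with requests $\{3,6\}$ and $\{1,4\}$. Node 4 zigs over the waiting node 3, node 3 zigs over the waiting node 4, and the initial tree is restored.

**Definition 6. Run:** The demotions of an endpoint $x$ divide the lifetime of its request into *runs*. By (F1), $T(x)$ only grows during a run.

**Definition 7. Cautious variant:** In the cautious variant, a zig-zig whose grandparent $w$ is active is replaced by a *modified step*: rotate $x$ over $v$, then $x$ over $w$. This step demotes $v$ and $w$, and (F1)–(F3) still hold.

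Steps are the standard ones of Definition 3 unless stated otherwise.

## 4 Design Overview

This section describes the expensive schedule. Fix $r\ge3$ and put $g=r-2$. Let $d$ be the least power of two with

$$d-\log d\ \ge\ 3g+1, \tag{1}$$

and put $N=2^d$. Thus $N=2^{O(r)}$. For $r=3$ we have $d=8$ and $N=256$.

### 4.1 Blocks and moves

We fix an idle leaf $c$ and call its proper ancestors the *spine*. The *outer subtree* of a spine node is its child subtree that does not contain $c$.

A *block of order $j$* consists of a spine node, its *head*, together with an outer subtree that is a perfect binary tree on $2^j-1$ nodes. It is a left or a right block according to whether its keys are smaller or larger than $c$. A block is determined by its set of keys.

We list blocks **from the bottom of the spine upward**. The symbols $X_j$ and $Y_j$ denote blocks of order $j$ on opposite sides, and exponents denote repetition. We use four moves:

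| Move | Before | After |
|---|---|---|
| climb | $X_a\,Y_j\,Y_j$ | $Y_{j+1}\,X_a$ |
| hop | $X_{j+1}\,Y_a$ | $Y_a\,X_j\,X_j$ |
| peel | $X_{j+2}$ | $X_{j+1}\,X_j\,X_j$ |
| split | $X_{j+1}\,X_{j+1}$ | $X_j\,X_j\,X_j\,X_j$ |

To realize them, assume by symmetry that the $X$ blocks are left blocks. Write $(L\ u\ R)$ for a tree with root $u$. Let $Z$ be the subtree containing $c$, and let $A,B,C,D$ be perfect trees of the appropriate sizes. Each of the first three moves is one zig-zig by $x$:

$$\begin{aligned}
\text{climb:}&\quad (((A\ x\ Z)\ v\ B)\ w\ C)\ \to\ (A\ x\ (Z\ v\ (B\ w\ C))),\\
\text{hop:}&\quad (((A\ x\ B)\ v\ Z)\ w\ C)\ \to\ (A\ x\ (B\ v\ (Z\ w\ C))),\\
\text{peel:}&\quad (((A\ x\ B)\ v\ C)\ w\ Z)\ \to\ (A\ x\ (B\ v\ (C\ w\ Z))).
\end{aligned}$$

A split is a zig-zag by $x$ followed by a zig-zig by $x'$:

$$\begin{aligned}
((A\ x'\ B)\ w\ ((C\ x\ D)\ v\ Z))\ &\to\ (((A\ x'\ B)\ w\ C)\ x\ (D\ v\ Z))\\
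&\to\ (A\ x'\ (B\ w\ (C\ x\ (D\ v\ Z)))).
\end{aligned}$$

In a hop, peel or split, every old head is again a head after the move, and some new heads *join* the spine. In a hop, $x$ joins. In a peel, we say that $v$ joins and then $x$. In a split, $x$ joins and then $x'$. Only a climb merges blocks.

### 4.2 The initial tree

Fix $k\ge1$. The initial spine begins with

$$P_k\ P_{k-1}\cdots P_1\ \Gamma_0\ \Gamma_{-1}.$$

Here $P_i$ is a block of order $d$, left for odd $i$ and right for even $i$. Its $N$ nodes form *level $i$*. Each of $\Gamma_0$ and $\Gamma_{-1}$ consists of $g$ right blocks of order 0, whose nodes are idle.

All of this is the left subtree of an idle node $o$. The right subtree of $o$ will hold the partners of the moving nodes. Finally, $o$ is the right child of an idle root, whose left subtree holds any number of idle padding nodes.

### 4.3 Routines

**Export.** Suppose that a block $X_j$ with $j\ge g$ lies directly below a sequence $\Gamma$ of $g$ blocks of the opposite side. We first perform $g$ rounds. In round $t$, each of the $2^{t-1}$ current pieces of the block, highest first, hops over the $t$-th block of $\Gamma$. This leaves $2^g$ blocks of equal order above $\Gamma$. We split them in consecutive pairs until all have order 0. The net effect is

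$$X_j\ \Gamma\ \to\ \Gamma\ X_0^{2^j}.$$

**Unpack$(i)$.** This routine starts from a spine that begins with

$$P_k\cdots P_{i+1}\ P_i\ \Gamma\ \Gamma', \tag{2}$$

where $\Gamma$ and $\Gamma'$ have $g$ blocks each, and $\Gamma$ lies on the side opposite to level $i$. We use $X$ for blocks of level $i$ and $Y$ for blocks of level $i+1$. All exports are over $\Gamma$.

If $i<k$, perform the following five stages twice.

1. Repeat $g-1$ times: peel the highest level-$i$ block below $\Gamma$, and export the highest of the three resulting blocks. The $g$ level-$i$ blocks that remain below $\Gamma$ form the *gate* $\Gamma_i$.
2. Call Unpack$(i+1)$, with $\Gamma_i$ and $\Gamma$ in the roles of $\Gamma$ and $\Gamma'$.
3. Peel the highest block of $\Gamma_i$. Split the upper two resulting blocks, and their pieces, until they have become $d$ blocks of equal order. These are the *climbers*.
4. Take the climbers from highest to lowest. Each one climbs over all blocks of level $i+1$ and is then exported.
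5. The $g$ level-$i$ blocks that remain below $\Gamma$ hop, highest first, over the single block of level $i+1$. Export all but the lowest of the resulting $2g$ blocks, highest first.

Finally, whether or not $i<k$, export the one level-$i$ block that remains below $\Gamma$.

Our schedule is Unpack$(1)$ with $\Gamma=\Gamma_0$ and $\Gamma'=\Gamma_{-1}$. Lemma 3 shows that every move is possible.

### 4.4 Request priorities

Every call of Unpack$(i)$ starts from the same block $P_i$ and treats its nodes in the same way. We make a level-$i$ node active exactly when it is a mover in this routine. Each active node gets its own partner in the right subtree of $o$.

Requests of level $i$ are older than requests of level $i+1$. Within a level, a node that joins the spine *later* during Unpack$(i)$ has the *older* request.

The batch has at most $kN$ requests. Without padding, the tree has at most $2kN+2r$ nodes.

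## 5 Concurrency Analysis

Section 5.1 shows that the seniority rule prevents loops and deadlocks. Section 5.2 determines the work of a batch, and Section 5.3 treats amortized work. Section 5.4 analyzes the cautious variant.

### 5.1 Loops and deadlocks

**Lemma 1.** *Consider an admissible schedule, standard or cautious. If a request $q$ is the $j$-th oldest pending request when it arrives, then its endpoints have at most $2\cdot3^{j-1}$ runs in total.*

*Proof.* Let $q_1,\dots,q_j=q$ be the $j$ oldest pending requests at that moment, oldest first. Let $f_i$ count the runs of the endpoints of $q_i$ from that moment on.

By admissibility and (F2), an endpoint of $q_i$ can be demoted only by endpoints of $q_1,\dots,q_{i-1}$. During one of its runs, a mover demotes a given node at most once, because that node enters the mover's subtree and stays there. Hence

$$f_i\le 2+2\sum_{h<i}f_h,$$

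and induction gives $f_i\le2\cdot3^{i-1}$. ∎

**Lemma 2.** *In both variants, every admissible schedule with finitely many requests is finite. While some request is pending, there is a step that is $r$-admissible for every $r$.*

*Proof.* Each step enlarges the mover's subtree, so a run contains fewer than $n$ steps of its node. Lemma 1 then gives finiteness. At least one endpoint of the oldest pending request is not waiting, and its step is $r$-admissible. ∎

### 5.2 Work of a batch

**Lemma 3.** *The routine Unpack$(i)$ is well defined. It changes the part (2) of the spine into*

$$P_k\cdots P_{i+1}\ \Gamma\ X_0^N\ \Gamma'$$

*and leaves the rest of the tree unchanged. Unpack$(1)$ has at least $2^k$ steps.*

*Proof.* We use downward induction on $i$. For $i=k$, the routine is one export of a block of order $d\ge g$.

Let $i<k$. We claim that, for $a\in\{d,d-2\}$, one pass through the five stages turns

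$$P_k\cdots P_{i+1}\ X_a\ \Gamma\qquad\text{into}\qquad P_k\cdots P_{i+1}\ X_{a-2}\ \Gamma,$$

and deposits the other nodes of $X_a$ directly above $\Gamma$ as blocks of order 0.

After $t$ peels in stage 1, the highest block left below $\Gamma$ has order $a-2t$. Stage 1 ends with $P_{i+1}\,\Gamma_i\,\Gamma$ consecutive on the spine, so the induction hypothesis applies in stage 2. That stage produces

$$P_k\cdots P_{i+2}\ \Gamma_i\ Y_0^{N}\ \Gamma.$$

Stage 3 performs the $g$-th peel, whose upper two blocks have order $a-2g$. It then performs $\log d-1$ rounds of splits. The spine becomes

$$P_k\cdots P_{i+2}\ \ X_{a-1}X_{a-3}\cdots X_{a-2g+1}\ \ X_b^{\,d}\ \ Y_0^{N}\ \Gamma,$$

where $b=a-2g-\log d+1$. Since $a\ge d-2$, inequality (1) gives $b\ge g$.

In stage 4, the $t$-th climber meets $2^{d-t+1}$ blocks $Y_{t-1}$ and leaves $2^{d-t}$ blocks $Y_t$. After $d$ climbers, level $i+1$ is one block of order $d$. A block is determined by its keys, so this block is $P_{i+1}$.

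In stage 5, this block sinks below the remaining level-$i$ blocks. These become two blocks of each of the orders $a-2,a-4,\dots,a-2g$, and only the lowest, $X_{a-2}$, is kept.

Every block exported in the five stages has order at least $b\ge g$, and lies directly below $\Gamma$ when its export begins. This proves the claim. After two passes, the last block has order $d-4\ge g$ and can be exported too.

Unpack$(k)$ has at least two steps, and Unpack$(i)$ calls Unpack$(i+1)$ twice. Hence Unpack$(1)$ has at least $2^k$ steps. ∎

**Lemma 4.** *With the requests of Section 4.4, Unpack$(1)$ is an $r$-admissible schedule.*

*Proof.* All rotations take place inside the left subtree of $o$. The endpoints of each request therefore stay on opposite sides of $o$. So no request completes, no endpoint waits, and each double step in the routine is the one prescribed by Definition 3.

We next show that gate heads are idle. Level-$i$ nodes move only in calls of Unpack$(i)$, and such a call never merges level-$i$ blocks. Each level-$i$ node therefore joins the spine at most once in a call. It can be a mover only in the step by which it joins, or as the head of a climber.

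A head of $\Gamma_i$ is either the original head of $P_i$ or joins as the node $v$ of a peel in stage 1. In neither case does it join as a mover. It is not the head of a climber either, since those heads join in stage 3. So it never moves and is idle. Consequently, in every call, all heads of $\Gamma$ and $\Gamma'$ are idle.

Now consider a step by a level-$i$ node $x$ in Unpack$(i)$.

*Case 1: the step is a climb.* Earlier climbers have already been exported. The proper ancestors of $x$ therefore begin with at least two heads of level $i+1$, followed by the $g$ idle heads of $\Gamma$. None of these belongs to an older request.

*Case 2: the step belongs to a hop, peel or split.* Both demoted nodes lie below $\Gamma'$. Every proper ancestor of $x$ below $\Gamma'$ is a head of $\Gamma$, a node of a level greater than $i$, or a level-$i$ node that became a head before $x$. Each of these is idle or belongs to a younger request. They are followed by the $g$ idle heads of $\Gamma'$.

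In both cases, the $g+2=r$ nearest proper ancestors of $x$ include no endpoint of an older request. ∎

For the upper bound, let $K$ be the set of all endpoints of a batch, including those of completed requests. A step by $x$ is a *meeting* if it enlarges $T(x)\cap K$.

**Lemma 5.** *In both variants, a schedule for a batch of at most $m$ requests that contains $G$ meetings has work at most $8n+7(G+m)$.*

*Proof.* Let $S=\{u: T(u)\cap K\neq\emptyset\}$. The mover and the demoted nodes belong to $S$ before a step, so by (F1) the set $S$ never gains a node.

By (F3), a zig that is not a meeting completes a request. There are at most $m$ such zigs.

In a double step that is not a meeting, $T(w)\setminus T(x)$ contains no node of $K$. In particular $w$ is idle, so the step is not modified. If it is a zig-zig, the new subtree of $w$ lies inside this set, and $w$ leaves $S$. There are at most $n$ such zig-zigs.

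It remains to count the zig-zags that are not meetings. Call $u\in S\setminus K$ *plain* if exactly one of its children is in $S$. The side of that child is the *direction* of $u$. We *mark* a plain node $u$ in two situations:

- its parent is plain, and the direction of $u$ differs from the side on which $u$ hangs;
- its parent is in $K$, and the direction of $u$ equals the side on which $u$ hangs.

A step can change plainness or direction only at the demoted nodes. It can therefore change marks only at those nodes and at the roots of the at most four subtrees hanging from the rotated nodes. So a step creates at most six marks.

Consider a zig-zag that is not a meeting. By symmetry, let $v$ be the left child of $w$ and $x$ the right child of $v$. Before the step, $v$ and $w$ are plain and $v$ is marked. Afterwards $v$ is the left child of $x\in K$, and it either has direction right or is outside $S$. So $v$ is unmarked, and symmetrically so is $w$.

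Suppose that the former left child of $x$ is plain. Before the step, it was marked exactly when its direction was left. It now hangs on the right of the plain node $v$, so the same condition decides its mark. The former right child of $x$ is symmetric. The other two hanging subtrees contain no node of $S$. Thus the number of marks decreases.

There are at most $n$ marks initially. The number of these zig-zags is therefore at most $n+6(G+m+n)$. Adding the at most $G+m+n$ other steps gives the bound. ∎

**Theorem 1.** *Let $n\ge2m\ge4$.*

*(a) Every admissible schedule for a batch of at most $m$ requests on $n$ nodes has work $O(n+m3^m)$.*

*(b) For every fixed $r\ge3$, some such batch has an $r$-admissible schedule with work $\Omega(n+2^{m/N})$. Here $N=2^{O(r)}$, and $N=256$ for $r=3$.*

*Proof.* (a) By Lemma 1, the batch has fewer than $3^m$ runs. A node performs at most $2m$ meetings in one run. Apply Lemma 5 with $G\le2m3^m$.

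(b) A single request between the root and the leaf of a path takes at least $(n-2)/2$ steps. Now put $k=\lfloor (m-r)/N\rfloor$. Since $r\le N$, we have $2^k\ge2^{m/N}/4$. If $k<1$, the path already proves the claim.

Otherwise, the construction of Section 4 has at most $m$ requests and at most $2m$ nodes, and we pad it to $n$ nodes. Lemmas 3 and 4 give an $r$-admissible schedule with at least $2^k$ steps. The longer of the two schedules proves the bound. ∎

The exponential schedule uses only double steps, and no partner ever moves. It is therefore also a valid interleaving of ordinary splays toward the root of a splay tree.

### 5.3 Amortized analysis

Let $\Phi=\sum_u\log|T(u)|$, so that $0\le\Phi\le n\log n$. For a step by $x$, let $\delta$ be the increase of $\log|T(x)|$. We use the inequalities from the proof of the access lemma [3]: a zig-zig or zig-zag increases $\Phi$ by at most $3\delta-2$, and a zig increases it by at most $3\delta$.

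**Lemma 6.** *In both variants, a schedule with $R$ runs in total has work at most $R(3\log n+2)+n\log n$.*

*Proof.* A modified step shrinks the subtrees of both demoted nodes, so it increases $\Phi$ by at most $\delta$. Hence every step satisfies $1+\Delta\Phi\le3\delta+\varepsilon$, where $\varepsilon=1$ for zigs and modified steps and $\varepsilon=0$ otherwise.

The values of $\delta$ for the steps of one run sum to at most $\log n$. By (F3), a node performs at most one zig per run. Each modified step ends a run of its active grandparent, so there are at most $R$ modified steps. Summing over all steps proves the lemma. ∎

**Theorem 2.** *Let $n\ge2m\ge4$, and consider schedules with at most $m$ requests pending at any time.*

*(a) Every admissible schedule with $M$ requests has work $O((3^mM+n)\log n)$.*

*(b) For every fixed $r\ge3$ and arbitrarily large $M$, some $r$-admissible schedule completes $M$ requests with work $\Omega(M\,2^{m/N}/m)$.*

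*Proof.* Part (a) follows from Lemmas 1 and 6.

For (b), consider a lone request between a node and its grandparent. It is served by one zig, which rotates the node over its parent. Choose $k$ as in Theorem 1. If $k<1$, a sequence of such requests proves the claim.

Otherwise, issue the batch of Section 4, execute Unpack$(1)$, and complete the batch using Lemma 2. A step never leaves the subtree of the lowest common ancestor of its request. Thus only the right subtree of the root has changed, and it has fewer than $2m$ nodes.

Any two search trees on these nodes are connected by at most $4m$ rotations, since each can be rotated into a right path. Each of these rotations can be performed by one lone request as above. So at most $5m$ requests cause at least $2^k$ steps and restore the initial tree. This sequence can be repeated indefinitely. ∎

### 5.4 The cautious variant

In a standard zig-zig, the parent $v$ rises over $w$ even when $w$ has the older request. The climb move uses this to undo the progress of a whole level. The next lemma shows what is gained by excluding it.

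**Lemma 7.** *Consider an admissible cautious schedule with at most $m$ requests pending at any time. Let $x$ be an endpoint of a request $q$, and let $y$ be any node. While $q$ is pending, $y$ leaves $T(x)$ at most $m$ times.*

*Proof.* Call a node *senior* if it is an endpoint of a pending request older than $q$. While $q$ is pending, the set of senior nodes only shrinks, and it changes at most $m-1$ times. These changes divide the lifetime of $q$ into at most $m$ *epochs*.

Consider one rotation, of $a$ over $b$, within a step. In the cautious variant, only the mover ever rises over an active node. So if $b$ is active, admissibility and (F2) show that $a$ has an older request than $b$. In particular, $a$ is senior whenever $b$ is senior or $b=x$.

This rotation can change $\alpha(x,y)$ only from $b$ to $a$. When $y$ leaves $T(x)$, the node $\alpha(x,y)$ therefore changes from $x$ to a senior node. For the rest of the epoch, it can only be replaced by other senior nodes. Since $x$ is not senior, $y$ cannot return to $T(x)$ in that epoch. Hence $y$ leaves at most once per epoch. ∎

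**Theorem 3.** *In the cautious variant on $n$ nodes:*

*(a) Every admissible schedule for a batch of at most $m$ requests has work $O(n+m^3)$.*

*(b) Every admissible schedule with $M$ requests, at most $m$ of them pending at any time, has work $O((m^2M+n)\log n)$.*

*Proof.* (a) A meeting by $x$ brings some $y\in K$ into $T(x)$. By Lemma 7, this happens at most $m+1$ times for each ordered pair $(x,y)$. Thus $G\le4m^2(m+1)$, and Lemma 5 applies.

(b) Each demotion of an endpoint $x$ removes the mover from $T(x)$. The mover is one of the at most $2(m-1)$ endpoints of older requests that were pending when the request of $x$ arrived. By Lemma 7, $x$ is demoted at most $2m(m-1)$ times. Hence $R=O(m^2M)$, and Lemma 6 applies. ∎

## 6 Next Steps

**Sharper bounds.** For $r=3$, Theorem 1 places the base of the exponential between $2^{1/256}$ and $3$. We have not optimized either value. We also do not know whether the powers of $m$ in Theorem 3 are necessary.

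**Wider neighborhoods.** Our lower bound lets a node yield to any fixed number of ancestors. It does not cover a rule under which a node also yields to nearby older descendants. Lemma 1 still bounds the work of such a rule, but the true growth rate is open.

**Priority by round number.** Among splays with equal sequence numbers, the routine of [1] favors the node that has taken fewer steps. Our schedule does not respect that criterion, because a climber can take more steps than the nodes it folds. Whether that criterion alone allows exponential work for splays toward the root is open.

## References

[1] B. Soares Peres. *Concurrent Self-Adjusting Distributed Tree Networks.* Thesis project advised by O. Goussevskaia, Federal University of Minas Gerais. arXiv:1705.09555, 2017.

[2] S. Schmid, C. Avin, C. Scheideler, M. Borokhovich, B. Haeupler and Z. Lotker. SplayNet: Towards locally self-adjusting networks. *IEEE/ACM Transactions on Networking*, 2016.

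[3] D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. *Journal of the ACM* 32(3), 1985.

[4] B. Peres, O. A. de O. Souza, O. Goussevskaia, C. Avin and S. Schmid. Distributed self-adjusting tree networks. *INFOCOM*, 2019.

[5] Y. Afek, H. Kaplan, B. Korenfeld, A. Morrison and R. E. Tarjan. CBTree: A practical concurrent self-adjusting search tree. *DISC*, 2012.

[6] O. A. de O. Souza, O. Goussevskaia and S. Schmid. CBNet: Minimizing adjustments in concurrent demand-aware tree networks. *IPDPS*, 2021.

[7] V. Aksenov, R. van Bevern and A. Shilkin. Concurrent splay-based tree. arXiv:2606.28889, 2026.

[8] K. Agrawal, S. Gilbert and W. Q. Lim. Parallel working-set search structures. arXiv:1805.05787, 2018.

[9] F. Ellen, P. Fatourou, J. Helga and E. Ruppert. The amortized complexity of non-blocking binary search trees. *PODC*, 2014.

[10] M. L. Fredman, R. Sedgewick, D. D. Sleator and R. E. Tarjan. The pairing heap: A new form of self-adjusting heap. *Algorithmica* 1, 1986.

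[11] P. Chmel, B. Haeupler, R. Hladík, M. Koucký, A. Roeyskoe, V. Rozhoň, O. Sladký and R. E. Tarjan. Splay trees are almost dynamically optimal. arXiv:2607.18498, 2026.

[12] B. Allen and J. I. Munro. Self-organizing binary search trees. *Journal of the ACM* 25(4), 1978.

[13] R. Seidel and C. R. Aragon. Randomized search trees. *Algorithmica* 16, 1996.
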